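# Pipelining the Rödl Nibble: Sharp Round Bounds for Nearly Perfect Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

By the theorem of Frankl, Rödl, and Pippenger, a $k$-uniform hypergraph that is sufficiently close to regular and has sufficiently small relative codegrees, in terms of $k$ and $\varepsilon$, has a matching that misses at most an $\varepsilon$ fraction of the vertices. The Rödl nibble achieves this in expectation in $O(k\log(1/\varepsilon))$ rounds of the LOCAL model. We determine how many rounds are necessary. For all $k\ge2$ and $\varepsilon\le1/2$, the answer is $\Theta\big(\frac{k}{\log k}\log\frac1\varepsilon\big)$. As $k\to\infty$, uniformly in $\varepsilon\le 1/2$, it is

$$\Big(\frac12+o(1)\Big)\frac{k}{\ln k}\ln\frac1\varepsilon .$$

In particular, the nibble is not round-optimal for large $k$.

The lower bound concerns the *vertex survival probability*, which Khoury and Schild [FOCS'25] introduced for graphs. We show that on regular hypergraphs of high girth and large uniformity $k$, it is at least $(1-(2\ln k+36)/k)^{r+1}$ after $r\ge1$ rounds, whatever the degree $\Delta\ge2$. The proof is a round elimination argument driven by an entropy inequality. The algorithm that attains the same leading constant runs many spatially coupled greedy processes in a pipeline.

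## 1 Introduction

Nearly perfect matchings in hypergraphs underlie many constructions of designs, packings, and colorings. Call a $k$-uniform hypergraph *$(\Delta,\delta)$-regular* if all degrees lie between $(1-\delta)\Delta$ and $(1+\delta)\Delta$, and any two vertices share at most $\delta\Delta$ edges. When $\delta$ is small in terms of $k$ and $\varepsilon$, such a hypergraph has a matching that misses at most an $\varepsilon$ fraction of the vertices [1, 2, 3].

The proof, known as the Rödl nibble, is a distributed algorithm. It samples a few edges, keeps the isolated ones, and repeats on the remaining vertices. A bite with $\gamma$ sampled edges per vertex covers about a $\gamma\exp(-k\gamma)=O(1/k)$ fraction of those vertices. Thus the nibble needs $\Theta(k\log(1/\varepsilon))$ bites.

For graphs, no algorithm is asymptotically faster. Khoury and Schild [4] proved that an $r$-round algorithm on a regular tree leaves a vertex unmatched with probability at least $C^{-r}$, for a constant $C$ independent of the degree. Their proof was simplified and extended to $b$-matchings in [5], and turned into a general lifting theorem in [6]. Khoury, Purohit, Schild, and Wang [7] showed that $\Theta(\log(1/\varepsilon))$ rounds is the right answer in regular graphs of large degree.

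None of these lower bounds grows with the size of the edges. To our knowledge, the following question has not been considered.

> How fast can the vertex survival probability decay when edges have $k$ vertices? Is the nibble the fastest way to make it decay?

We work in the LOCAL model, with the $n$ vertices as processors. A vertex starts with a unique identifier, a numbering of its edges, a random tape, and the values $n,k,\Delta$. In each round it posts a message on each of its edges and reads the messages posted on them. At the end it selects at most one edge. The output consists of the edges selected by all of their vertices.

Let $R_k(\varepsilon)$ be the least $r$ with the following property: for some $\delta>0$, an $r$-round algorithm leaves at most $\varepsilon n$ vertices unmatched, in expectation, in every $(\Delta,\delta)$-regular $k$-uniform hypergraph.

**Our Contribution:** We determine $R_k(\varepsilon)$ up to an absolute constant factor, and find the leading constant for large $k$.

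**Theorem 1.** *For all $k\ge2$ and $0<\varepsilon\le1/2$, we have $R_k(\varepsilon)=\Theta\big(\frac k{\log k}\log\frac1\varepsilon\big)$. As $k\to\infty$, uniformly over $0<\varepsilon\le1/2$,*

$$R_k(\varepsilon)=\Big(\frac12+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\frac k{\ln k}\ln\frac1\varepsilon .$$

*The lower bounds hold on exactly regular hypergraphs of high girth, and allow shared randomness.*

**Implications:**

- **(I1)** For large $k$, the nibble can be accelerated by a factor of $\Theta(\log k)$, and by no more.
- **(I2)** Covering just half of the vertices takes $\Omega(k/\log k)$ rounds, even though a perfect fractional matching of a regular hypergraph is known without communication.
- **(I3)** Under the same hypotheses, the same bounds hold for properly coloring all but an expected $\varepsilon$ fraction of the edges with $\Delta$ colors (Corollary 4).
- **(I4)** For graphs, we obtain a short proof of the survival bound of [4], with the base $10^{80}$ replaced by $5$ (Section 5.1).

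**Roadmap:** Section 2 explains the ideas and their relation to earlier work. Section 3 sets up notation. Section 4 derives Theorem 1 from a lower bound and an upper bound on the survival probability, which are proved in Sections 5 and 6.

## 2 Technical Overview

**Earlier Techniques:** The self-reduction of [4, 5, 6] converts an $r$-round algorithm into an $(r-1)$-round algorithm whose error is larger by a constant factor. We can afford only a factor of $1+(2+o(1))\ln k/k$ per round. We keep the neighborhoods and flowers of [4], but we never round back to an integral solution. Instead, we follow the conditional probabilities of the original output as its view shrinks.

The closest work in technique is the recent maximal independent set lower bound of Khoury and Schild [8]. They replace the vertices of a $D$-regular tree by cliques joined by random bipartite graphs. Using entropy, truncation, and conditional resampling, they show that $r$ rounds occupy a clique with probability $O(r\log D/D)$. Our warmup below has the same shape, for a different problem. The sharp constant and the exponential tail require further arguments.

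Our entropy inequality is a version, conditioned on local views, of the edge–vertex inequality for factors of i.i.d. [9, 10]. Its proof follows the monotonicity argument behind Bowen's $f$-invariant [9].

### 2.1 Round Elimination via Entropy

The *weight* of an edge at time $t$ is the probability that it is eventually matched, given its radius-$t$ view. Suppose that we kept each edge independently with probability equal to its weight. We show that the expected number of intersecting pairs would be at most the total conditional entropy of the edges' outputs (Lemma 7). The same holds for any subset of the matching that can be selected locally.

**Warmup: a linear bound.** Call an edge *heavy* if its weight is at least $1/k$. Suppose that the edges that become heavy at time $t$ have total weight $\mu$ per vertex. Their entropy is at most about $\mu\ln k/k$ per vertex. They were light one round earlier, and different branches around a vertex are independent. As a result, they create at least about $\mu^2/2$ intersecting pairs per vertex. This forces $\mu\lesssim2\ln k/k$. Every matched edge is heavy in the end, so $r$ rounds cover at most about a $2r\ln k/k$ fraction of the vertices.

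**Refinement: an exponential bound.** For small $\varepsilon$ we need more. The new heavy weight must be at most about $2\ln k/k$ times the weight that is *still missing*. We prove this by showing that heavy edges rarely meet. A direct use of entropy loses a logarithm here, because the binary entropy function has infinite slope at $1$. We remove this loss by thinning the matching with coins that are never revealed.

### 2.2 A Faster Nibble

Consider a greedy process on a random batch of candidate edges. To cover a small fraction $\eta$ of the vertices, it needs at most about $\eta\exp(k\eta)$ candidates per vertex. For $\eta$ slightly below $\ln k/k$, this number is much smaller than $1$.

Resolving a batch takes us polylogarithmically many rounds in $k$, but the next batch need not wait. It can start one round later and avoid the few vertices that lie in unresolved candidates. The idea of yielding to unresolved samples also appears in the two-round independent set algorithm of [11].

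To gain the last factor of two, each vertex takes part only during a random time window of the greedy process. When an edge is considered, its vertices are on average halfway through their windows. This replaces $\exp(k\eta)$ by $\exp(k\eta/2)$. The device is spatial coupling, borrowed from coding theory and hashing [12, 13]. As in Spencer's analysis of greedy packing [14], we carry out the calculation on a branching process.

## 3 Preliminaries

Entropy $H$ is measured in nats. The binary entropy function is $h$, and it satisfies $h(x)\le x(1+\ln(1/x))$. The girth of a hypergraph is half the girth of its incidence graph.

In this section and in Section 5, $G=(V,E)$ is a $\Delta$-regular $k$-uniform hypergraph on $n$ vertices, with $k,\Delta\ge2$ and girth greater than $2r+2$. Its vertices carry independent random labels. Conditioning on a set of vertices means conditioning on their labels. For random variables indexed by vertices, we write

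$$\langle X_v\rangle:=\frac1n\sum_{v\in V}\mathbf E X_v .$$

Double counting gives $\frac1n\sum_{e}\mathbf EX_e=\frac1k\big\langle\sum_{e\ni v}X_e\big\rangle$. The symbol $\sum_{\{e,e'\}\ni v}$ denotes a sum over unordered pairs of distinct edges at $v$.

### 3.1 Neighborhoods and Flowers

The *$t$-neighborhood* $B_t(v)$ is the set of vertices within distance $t$ of $v$. The *$t$-flower* of an edge is $F_t(e):=\bigcup_{v\in e}B_t(v)$. Both are empty for $t=-1$. For $v\in e$ and $0\le t\le r$,

$$F_{t-1}(e)\subseteq B_t(v)\subseteq F_t(e)\subseteq B_{t+1}(v).$$

The girth assumption gives two decompositions for $0\le t\le r$.

- **(S1)** The sets $F_t(e)\setminus B_t(v)$, over the edges $e\ni v$, partition $B_{t+1}(v)\setminus B_t(v)$.
- **(S2)** The sets $B_t(v)\setminus F_{t-1}(e)$, over the vertices $v\in e$, partition $F_t(e)\setminus F_{t-1}(e)$.

Indeed, an overlap in either case would create a cycle of length at most $2t+2$. By (S1), functions of the $t$-flowers of distinct edges at $v$ are conditionally independent given $B_t(v)$.

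### 3.2 Algorithms

Adapting [4], we define an *$r$-round matching-certified algorithm* on $G$ to be a family of indicator variables $(Y_e)_{e\in E}$ with three properties:

1. $Y_e$ is determined by the labels in $F_r(e)$.
2. The edges with $Y_e=1$ always form a matching.
3. $\mathbf EY_e$ has the same value $p$ for every edge.

Its *vertex survival probability* is $P:=1-\Delta p$. The *weight* of $e$ at time $t\in\{-1,\dots,r\}$ is

$$q_e^t:=\mathbf E[Y_e\mid F_t(e)].$$

Thus $q_e^{-1}=p$ and $q_e^r=Y_e$.

### 3.3 Independent Branches

Let $U_0,\dots,U_m$ be independent. For a random variable $X$ with finitely many values,

$$\sum_{i=1}^m I(X;U_i\mid U_0)\le I(X;U_1,\dots,U_m\mid U_0).\tag{1}$$

This follows from the chain rule, since independence gives

$$I(X;U_i\mid U_0,\dots,U_{i-1})=I(X,U_1,\dots,U_{i-1};U_i\mid U_0)\ge I(X;U_i\mid U_0).$$

We also use a second-moment analogue. For a bounded random variable $X$, an edge $e$, and $0\le t\le r$,

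$$\sum_{v\in e}\mathbf E\big[\mathbf E[X\mid B_t(v)]^2\big]\le\mathbf EX^2+(k-1)\,\mathbf E\big[\mathbf E[X\mid F_{t-1}(e)]^2\big].\tag{2}$$

To see this, put $X_0:=\mathbf E[X\mid F_{t-1}(e)]$. By (S2), the variables $\mathbf E[X\mid B_t(v)]-X_0$ are projections of $X-X_0$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $\mathbf EX^2-\mathbf EX_0^2$, which is (2).

## 4 Proof of Theorem 1

The following are our two technical results.

**Theorem 2.** *Let $k,\Delta\ge2$. Consider an $r$-round matching-certified algorithm on a $\Delta$-regular $k$-uniform hypergraph of girth greater than $2r+2$. Its vertex survival probability $P$ satisfies:*

*(a) $P\ge\frac12\cdot5^{-(r+1)}$.*

*(b) If $k\ge1500$ and $r\ge1$, then $P\ge\big(1-\frac{2\ln k+36}{k}\big)^{r+1}$.*

**Theorem 3.** *There are positive numbers $\lambda_k=\Omega(\log k/k)$, with $\lambda_k=(2\ln k-O(\ln\ln k))/k$ as $k\to\infty$, for which the following holds. For $k\ge2$ and $0<\varepsilon\le1/2$, there is an integer*

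$$r\le\lambda_k^{-1}\ln(1/\varepsilon)+O(\log^3k)$$

*such that, on each of the following classes of $k$-uniform hypergraphs, an $r$-round algorithm without identifiers leaves every given vertex unmatched with probability at most $\varepsilon$:*

*(i) $(\Delta,\delta)$-regular hypergraphs, for a sufficiently small $\delta=\delta(k,\varepsilon)>0$;*

*(ii) $\Delta$-regular hypergraphs of girth greater than $2r+2$ with $\Delta\ge(k/\varepsilon)^{Ck}$, where $C$ is an absolute constant.*

In (ii), a degree exponential in $k$ is necessary; see the remark after Lemma 7.

*Proof of Theorem 1.* The upper bounds follow from Theorem 3(i).

For the lower bounds, take an algorithm with $r=R_k(\varepsilon)$ rounds, together with its parameter $\delta$. Fix an integer $\Delta\ge\max\{3,1/\delta\}$. Finite $\Delta$-regular $k$-uniform hypergraphs of arbitrarily large girth exist (see [15]). Let $G$ be a disjoint union of many copies of one with girth greater than $2r+2$. Its codegrees are at most $1$, so it is $(\Delta,\delta)$-regular.

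Label each vertex with its random tape, a uniformly random numbering of its edges, and an independent uniformly random identifier. A vertex that sees a repeated identifier within distance $r$ selects nothing. Let $Y_e$ indicate that all vertices of $e$ select $e$. For each fixed value of the shared randomness, $(Y_e)$ is an $r$-round matching-certified algorithm. Property 3 holds because the views from all edges have the same distribution.

As $n\to\infty$, the identifiers in $B_{r+1}(v)$ are distinct with probability $1-o(1)$. Given this event, they are distributed as under a uniformly random assignment of unique identifiers. Hence the average of $P$ over the shared randomness is at most $\varepsilon+o(1)$.

If $r=0$, the vertices of an edge select it independently, each with probability at most $1/\Delta$. Then $P\ge1-\Delta^{1-k}\ge2/3$, a contradiction. So $r\ge1$.

Now Theorem 2(a) gives $r=\Omega(\log(1/\varepsilon))$, which suffices for $k<1500$. For $k\ge1500$, Theorem 2(b) gives

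$$r+1\ge\frac{\ln(1/\varepsilon)}{-\ln\big(1-\frac{2\ln k+36}k\big)}=\frac{k\ln(1/\varepsilon)}{2\ln k+O(1)}.$$

This proves both lower bounds. ∎

For edge coloring, each vertex assigns distinct colors to some of its edges. An edge is colored if all of its vertices agree.

**Corollary 4.** *Both estimates of Theorem 1 remain true if the task in the definition of $R_k(\varepsilon)$ is to color all but an $\varepsilon$ fraction of the edges, in expectation, with $\Delta$ colors (for integer $\Delta$).*

*Proof.* In a $\Delta$-regular hypergraph, a color class chosen by shared randomness covers at least $(1-\varepsilon)n$ vertices in expectation. This gives the lower bounds.

For the upper bounds, use the standard auxiliary hypergraph on $(V\times[\Delta])\cup E$. It has an edge $(e\times\{c\})\cup\{e\}$ for each $e\in E$ and $c\in[\Delta]$. It is $(k+1)$-uniform, and it is $(\Delta,\delta)$-regular because $\delta\Delta\ge1$. Its matchings are the proper partial colorings.

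Each vertex $v$ simulates all the vertices $(v,c)$. All vertices of $e$ simulate $e$, after spending one round to agree on its random tape. Every further round is simulated in one round, so Theorem 3(i) applies. ∎

## 5 Vertex Survival Probability (Proof of Theorem 2)

Call $e$ *heavy at time $t$* if $q_e^t\ge1/k$. Define the *missing weight*

$$\ell_t:=1-\Big\langle\sum_{e\ni v}q_e^t\,\mathbf 1[q_e^t\ge1/k]\Big\rangle .$$

Since $q_e^r=Y_e$, we have $\ell_r=P$. Part (b) rests on a round elimination step and a bound for the initial time.

**Lemma 5.** *If $k\ge1500$ and $0\le t\le r$, then $\ell_t\ge\big(1-\frac{2\ln k+36}k\big)\ell_{t-1}$.*

**Proposition 6.** *If $p>0$, then $\Delta p\le\frac4k\big(1+\ln\frac1p\big)$.*

*Proof of Theorem 2(b) given Lemma 5 and Proposition 6.* If $p<1/k$, then $\ell_{-1}=1$, and we apply Lemma 5 for $t=0,\dots,r$. Otherwise, Proposition 6 gives

$$P\ge1-\frac{4\ln k+4}k\ge\Big(1-\frac{2\ln k+36}k\Big)^2 .$$

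The last inequality is equivalent to $(2\ln k+36)^2\le68k$, which holds for $k\ge1500$. This suffices because $r\ge1$. ∎

We first prove part (a), which needs only second moments.

### 5.1 Warmup: A Constant Loss per Round (Proof of Theorem 2(a))

Let

$$\alpha_t:=1-\Big\langle\sum_{e\ni v}(q_e^t)^2\Big\rangle,\qquad\beta_t:=1-\Big\langle\sum_{e\ni v}\mathbf E[Y_e\mid B_t(v)]^2\Big\rangle .$$

Then $\alpha_r=P$ and $\alpha_{-1}=1-\Delta p^2\ge1/2$. Fix $0\le t\le r$. Applying (2) to $X=q_e^t$ and summing over the edges gives

$$\alpha_t+(k-1)\alpha_{t-1}\le k\beta_t .\tag{3}$$

We claim that $\beta_t\le3\alpha_t$. Fix $v$, and let $p_e:=\mathbf E[Y_e\mid B_t(v)]$ for $e\ni v$. At most one edge at $v$ is matched, so

$$\sum_{e\ni v}Y_eq_e^t\le\max_{e\ni v}q_e^t\le1-\prod_{e\ni v}(1-q_e^t).$$

Taking expectations and using (S1), we get $\alpha_t\ge\big\langle\prod_{e\ni v}(1-p_e)\big\rangle$.

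Put $\sigma:=\sum_ep_e^2$, and recall that $\sum_ep_e\le1$. If $\sigma<1$, then

$$-\sum_e\ln(1-p_e)=\sum_{j\ge1}\frac1j\sum_ep_e^j\le1+\sum_{i\ge1}\Big(\frac1{2i}+\frac1{2i+1}\Big)\sigma^i\le1-\ln(1-\sigma).$$

Thus $\prod_e(1-p_e)\ge(1-\sigma)/3$, which is also true when $\sigma=1$. This proves the claim.

By (3), $\alpha_{t-1}\le\frac{3k-1}{k-1}\alpha_t\le5\alpha_t$. Iterating gives $1/2\le5^{r+1}P$. ∎

### 5.2 Collisions Cost Entropy (Proof of Proposition 6)

**Lemma 7.** *For each edge $e$, let $Z_e\in[0,1]$ be determined by $F_r(e)$. Suppose that the edges with $Z_e>0$ always form a matching. Let $-1\le t\le r$ and $z_e:=\mathbf E[Z_e\mid F_t(e)]$. Then*

$$\Big\langle\sum_{\{e,e'\}\ni v}z_ez_{e'}\Big\rangle\le\frac1k\Big\langle\sum_{e\ni v}\big(h(z_e)-h(Z_e)\big)\Big\rangle .$$

*Proof.* Given all labels, draw independent bits $X_e$ with means $Z_e$. Let $X_v:=(X_e)_{e\ni v}$. Define

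$$A_j:=\sum_eH(X_e\mid F_j(e)),\qquad C_j:=\sum_vH(X_v\mid B_j(v)),\qquad D_j:=\sum_v\sum_{e\ni v}H(X_e\mid B_j(v)).$$

**At a vertex:** Apply (1) to $X_v$ with the decomposition (S1). Since $X_e$ is a function of $X_v$,

$$H(X_v\mid B_j(v))-H(X_v\mid B_{j+1}(v))\ge\sum_{e\ni v}\big(H(X_e\mid B_j(v))-H(X_e\mid F_j(e))\big).$$

This also holds for $j=-1$, where the right side is zero. Summing over $v$ gives

$$C_j-C_{j+1}\ge D_j-kA_j\qquad(-1\le j\le r).\tag{4}$$

**At an edge:** Apply (1) to $X_e$ with the decomposition (S2), and sum over $e$. This gives $kA_{j-1}-D_j\le A_{j-1}-A_j$, that is,

$$D_j\ge A_j+(k-1)A_{j-1}\qquad(0\le j\le r).\tag{5}$$

**Eliminating rounds:** Let $\Phi_j:=C_j-D_j+A_j$. For $j<r$, inequalities (4) and (5) give

$$\Phi_j\ge C_{j+1}-(k-1)A_j\ge\Phi_{j+1}.$$

The labels in $B_{r+1}(v)$ determine $Z_e$ for every $e\ni v$, so $C_{r+1}=k\sum_e\mathbf Eh(Z_e)=kA_r$. By (4), $\Phi_r\ge A_r$. Therefore $\Phi_t\ge A_r$, which means

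$$D_t-C_t\le A_t-A_r=\sum_e\mathbf E\big[h(z_e)-h(Z_e)\big].\tag{6}$$

**Counting collisions:** Fix $v$ and condition on $B_t(v)$. Let $p_e:=\mathbf E[X_e\mid B_t(v)]$ and $s:=\sum_{e\ni v}p_e$. Write

$$g(x):=-(1-x)\ln(1-x)=x-\sum_{i\ge2}\frac{x^i}{i(i-1)}.$$

The vector $X_v$ contains at most one $1$, so its conditional entropy is $\sum_ep_e\ln(1/p_e)+g(s)$. The contribution of $v$ to $D_t-C_t$ is thus the expectation of

$$\sum_eg(p_e)-g(s)=\sum_{i\ge2}\frac{s^i-\sum_ep_e^i}{i(i-1)}\ge\sum_{\{e,e'\}\ni v}p_ep_{e'}.$$

By (S1), $\mathbf E[p_ep_{e'}]=\mathbf E[z_ez_{e'}]$. (For $t=-1$ these variables are constants.) Substituting in (6) and dividing by $n$ completes the proof. ∎

*Proof of Proposition 6.* Take $Z_e=Y_e$ and $t=-1$. Lemma 7 gives $\binom\Delta2p^2\le\frac\Delta k\,p\,(1+\ln\frac1p)$. Now use $\Delta\le2(\Delta-1)$. ∎

*Remark.* If $P\le1/2$, Proposition 6 gives $\ln(2\Delta)\ge k/8-1$. So covering half of the vertices requires $\Delta\ge\exp(\Omega(k))$, for any number of rounds allowed by the girth.

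### 5.3 Newly Heavy Edges

For the rest of Section 5, fix $0\le t\le r$. Define

$$w_e:=q_e^t\,\mathbf 1[q_e^t\ge1/k],\qquad w_e^{\rm new}:=w_e\,\mathbf 1[q_e^{t-1}<1/k],\qquad w_e^{\rm old}:=w_e\,\mathbf 1[q_e^{t-1}\ge1/k].$$

The new and old weights, as predicted from the neighborhood of $v$, are

$$\mu_v:=\sum_{e\ni v}\mathbf E[w_e^{\rm new}\mid B_t(v)],\qquad m_v:=\sum_{e\ni v}\mathbf E[w_e^{\rm old}\mid B_t(v)].$$

Note that $\mu_v+m_v\le\sum_{e\ni v}\mathbf E[Y_e\mid B_t(v)]\le1$. Put $\mu:=\langle\mu_v\rangle$.

**Proposition 8.** $\displaystyle\langle\mu_v^2\rangle\le\frac{2\ln k+4}k\,\mu$.

*Proof.* Expanding the square and using (S1),

$$\langle\mu_v^2\rangle=2\Big\langle\sum_{\{e,e'\}\ni v}w_e^{\rm new}w_{e'}^{\rm new}\Big\rangle+\Big\langle\sum_{e\ni v}\mathbf E[w_e^{\rm new}\mid B_t(v)]^2\Big\rangle .$$

For the first term, apply Lemma 7 to $Z_e:=Y_e\,\mathbf 1[q_e^{t-1}<1/k\le q_e^t]$. Then $z_e=w_e^{\rm new}$, which is either zero or at least $1/k$. Hence $h(z_e)\le(1+\ln k)z_e$, and the first term is at most $2(1+\ln k)\mu/k$.

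For the second term, observe that

$$\mathbf E[w_e^{\rm new}\mid F_{t-1}(e)]\le q_e^{t-1}\,\mathbf 1[q_e^{t-1}<1/k]\le1/k .$$

So (2) gives

$$\sum_{v\in e}\mathbf E\big[\mathbf E[w_e^{\rm new}\mid B_t(v)]^2\big]\le\mathbf Ew_e^{\rm new}+\frac{k-1}k\,\mathbf Ew_e^{\rm new}\le2\,\mathbf Ew_e^{\rm new}.$$

Summing over $e$ and dividing by $n$ bounds the second term by $2\mu/k$. ∎

### 5.4 Heavy Edges Rarely Meet

**Proposition 9.** *If $k\ge1500$, then $\displaystyle\Pi:=\Big\langle\sum_{\{e,e'\}\ni v}w_ew_{e'}\Big\rangle\le\frac{16\,\ell_t}k$.*

*Proof.* Apply Lemma 7 to $Z_e:=\frac12Y_e\,\mathbf 1[q_e^t\ge1/k]$. Here $z_e=w_e/2$ and $\mathbf Eh(Z_e)=(\ln2)\,\mathbf Ew_e$. On $[0,1]$ we have

$$h(x/2)-x\ln2\le x\ln(1/x).$$

Indeed, the right side minus the left side vanishes at both endpoints, and its second derivative is $-\frac1x+\frac1{x(2-x)}\le0$. Therefore

$$\Pi\le\frac4k\Big\langle\sum_{e\ni v}w_e\ln\frac1{w_e}\Big\rangle .\tag{7}$$

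We bound the sum in (7) pointwise. Fix $v$, and let

$$s:=\sum_{e\ni v}w_e,\qquad u:=s-\max_{e\ni v}w_e,\qquad Q:=\sum_{\{e,e'\}\ni v}w_ew_{e'},\qquad K:=2+\ln k.$$

The largest weight contributes at most $1-\max_ew_e=1-s+u$. The other weights contribute at most $u\ln k$. So the sum is at most $(1-s)+(K-1)u$. There are two cases.

- If $s\le1/K$, then $(K-1)u\le(K-1)s\le1-s$.
- If $s>1/K$, then $2Q=\sum_ew_e(s-w_e)\ge su$ gives $u\le2KQ$. Since $1-s+u\ge0$, we obtain $(K-1)u\le(1-s)+Ku\le(1-s)+2K^2Q$.

In both cases the sum is at most $2(1-s)+2K^2Q$. The average of $1-s$ is $\ell_t$, and the average of $Q$ is $\Pi$. So (7) yields

$$\Pi\le\frac8k\,\ell_t+\frac{8K^2}k\,\Pi .$$

For $k\ge1500$ we have $8K^2/k\le1/2$, and the result follows. ∎

### 5.5 Completing the Round Elimination Step (Proof of Lemma 5)

Let $\ell:=\langle1-m_v\rangle$, so that $\ell_t=\ell-\mu$. By the tower property,

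$$\mathbf Ew_e^{\rm old}\le\mathbf E\big[q_e^t\,\mathbf 1[q_e^{t-1}\ge1/k]\big]=\mathbf E\big[q_e^{t-1}\,\mathbf 1[q_e^{t-1}\ge1/k]\big].$$

Hence $\ell\ge\ell_{t-1}$.

For $e\ni v$, the labels in $B_t(v)$ determine $q_e^{t-1}$. Thus no edge contributes to both $\mu_v$ and $m_v$. By (S1) and Proposition 9,

$$\langle\mu_vm_v\rangle=\Big\langle\sum_{\{e,e'\}\ni v}\big(w_e^{\rm new}w_{e'}^{\rm old}+w_e^{\rm old}w_{e'}^{\rm new}\big)\Big\rangle\le\Pi\le\frac{16\,\ell}k .$$

Next, $\langle(1-m_v)^2\rangle\le\ell$ because $0\le m_v\le1$. By Cauchy–Schwarz and Proposition 8,

$$\langle\mu_v(1-m_v)\rangle\le\sqrt{\frac{2\ln k+4}k\,\mu\,\ell}\le\frac\mu2+\frac{\ln k+2}k\,\ell .$$

Adding the last two displays and rearranging gives $\mu\le\frac{2\ln k+36}k\,\ell$. Therefore

$$\ell_t=\ell-\mu\ge\Big(1-\frac{2\ln k+36}k\Big)\ell\ge\Big(1-\frac{2\ln k+36}k\Big)\ell_{t-1}.\qquad∎$$

## 6 The Pipelined Nibble (Proof of Theorem 3)

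### 6.1 The Algorithm

The parameters are integers $1\le W\le J$, a real number $\gamma>0$, and a number $N$ of batches. A *type* is a pair $\tau=(t,a)\in[N]\times[J]$, where $t$ is the *batch*. Types are ordered lexicographically.

At the start, some edges receive a random type and the rest are discarded. Section 6.3 describes how. For each batch $t$, each vertex $v$ also draws an independent *window* $I_{v,t}$. This is uniform among the $J+W-1$ intervals of $W$ consecutive integers that meet $[J]$.

The matching is defined by induction over the types.

1. A vertex is *free* for batch $t$ if it lies in no candidate of batches $t-J,\dots,t-1$, and in no accepted edge of a batch before $t-J$.
2. A vertex $v$ is *eligible* for $(t,a)$ if it is free for batch $t$ and $a\in I_{v,t}$. An edge is a *candidate* if all of its vertices are eligible for its type.
3. A vertex is *open* for $(t,a)$ if it is eligible for $(t,a)$ and lies in no active edge of a type $(t,a')$ with $a'<a$. An edge is *active* if all of its vertices are open for its type.
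4. An active edge is *accepted* if it meets no other active edge of the same type.

The accepted edges form a matching. Rule 4 separates edges of the same type, rule 3 separates types within a batch, and rule 1 separates batches.

**Proposition 10.** *If the types can be assigned in one round, then the algorithm takes $N+J+1$ rounds.*

*Proof.* Round 1 assigns the types and announces the windows. In round $t+1$, each vertex announces whether it is free for batch $t$. This reveals the candidates of batch $t$ and the active edges of type $(t,1)$.

In round $t+1+a$, each vertex announces how many active edges of type $(t,a)$ contain it. This reveals the accepted edges of that type and the active edges of type $(t,a+1)$. Batch $t$ is therefore finished after round $t+J+1$.

The batches run concurrently. To decide whether it is free for batch $t$, a vertex needs the candidates up to batch $t-1$ and the accepted edges up to batch $t-J-1$. Both are known after round $t$. ∎

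### 6.2 Analysis on the Poisson Hypertree

Given intensities $\Lambda_\tau$, grow a random hypertree from a root. For each type $\tau$, each vertex has an independent $\mathrm{Poisson}(\Lambda_\tau)$ number of child edges of that type. Each child edge contains $k-1$ new vertices. Run the algorithm on this hypertree, and define the following probabilities for the root:

- $\phi_t$, that it is free for batch $t$;
- $\sigma_\tau$, that it is eligible for $\tau$;
- $\pi_\tau$, that it is open for $\tau$;
- $s_t$, that it is not covered by an accepted edge of the first $t$ batches.

The probability $\pi_\tau$ depends only on the intensities of earlier types. It is positive because the root may have no edges. We can therefore choose the intensities inductively by

$$\Lambda_\tau:=\gamma\,\pi_\tau^{-(k-1)}.$$

None of these quantities depends on the eventual choice of $N$. Put

$$\eta:=\gamma W,\qquad b:=\eta\exp(k\eta/2),\qquad c:=\frac J{J+W}\,\eta\exp(-\eta/2-k\gamma).$$

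**Lemma 11.** *The root lies in a candidate of batch $t$ with probability at most $b\phi_t$. It lies in an accepted edge of batch $t$ with probability at least $c\phi_t$.*

*Proof.* Fix $\tau=(t,a)$. Define the *past* of a vertex to be its component in the edges of types earlier than $\tau$, together with the windows in that component. The past determines whether the vertex is eligible or open for $\tau$.

Condition on the component of the root in the edges of type $\tau$. The pasts of its vertices occupy disjoint parts of the hypertree. They are independent, and each has the unconditional law of the root's past. Poisson thinning now gives the following facts, conditionally on the root's past.

- If the root is eligible, it lies in $\Lambda_\tau\sigma_\tau^{k-1}=\gamma(\sigma_\tau/\pi_\tau)^{k-1}$ candidates of type $\tau$ in expectation.
- If the root is open, it lies in $\mathrm{Poisson}(\gamma)$ active edges of type $\tau$. Each other vertex of such an edge lies in an independent $\mathrm{Poisson}(\gamma)$ number of further ones. So the root lies in an accepted edge of type $\tau$ with probability $\gamma\exp(-k\gamma)$.

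The root's window $I$ for batch $t$ is independent of whether the root is free for that batch. Hence

$$\sigma_\tau=\phi_t\,\frac W{J+W-1}.$$

Suppose that the root is free and its window is $I\ni a$. By the second fact, applied to the earlier types of the batch, it is open for $\tau$ with probability $\exp(-\gamma|I\cap[a-1]|)$. Given $a\in I$, the number of elements of $I$ below $a$ is uniform on $\{0,\dots,W-1\}$. By convexity,

$$\frac{\pi_\tau}{\sigma_\tau}\ge\frac1W\sum_{i=0}^{W-1}\exp(-\gamma i)\ge\exp(-\eta/2).\tag{8}$$

The expected number of candidates of batch $t$ at the root is therefore at most

$$\sum_{a=1}^J\sigma_{(t,a)}\,\gamma\exp(k\eta/2)\le b\phi_t.$$

The probability that batch $t$ covers the root is

$$\sum_{a=1}^J\pi_{(t,a)}\,\gamma\exp(-k\gamma)\ge c\phi_t.\qquad∎$$

**Lemma 12.** *Suppose that $Jb\le1/4$, and let $\lambda:=(1-2Jb)c$. Then $\phi_t\ge(1-2Jb)s_{t-1}$ and $s_t\le(1-\lambda)^t$ for all $t\ge1$.*

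*Proof.* A free vertex is not covered by an earlier batch, so $\phi_t\le s_{t-1}$. Accepted edges are candidates, so Lemma 11 gives $s_t\ge(1-b)s_{t-1}$. Thus, for $1\le j\le\min\{J,t-1\}$,

$$\phi_{t-j}\le s_{t-j-1}\le(1-b)^{-J}s_{t-1}\le2s_{t-1}.$$

If the root is neither covered by an earlier batch nor free for batch $t$, then it lies in a candidate of one of the last $J$ batches. By Lemma 11, this has probability at most $2Jb\,s_{t-1}$. This proves the first claim. The second follows from $s_t\le s_{t-1}-c\phi_t$. ∎

**Choosing the parameters:** For $k$ above a sufficiently large absolute constant, let

$$L:=\lceil\ln k\rceil,\qquad W:=L^2,\qquad J:=L^3,\qquad\gamma:=\frac{2(\ln k-5\ln L)}{kW}.$$

Then $\exp(k\eta/2)=k/L^5$ and $\eta\le2L/k$. Hence $Jb\le2/L$ and $k\gamma\le2/L$. Lemma 12 applies with

$$\lambda=\big(1-O(1/L)\big)\eta=\frac{2\ln k-10\ln\ln k-O(1)}k .$$

For the finitely many remaining $k$, take $W=J=1$ and $\gamma=1/(4k)$. Then $Jb<1/4$ and $\lambda>0$. In both cases, set $\lambda_k:=\lambda$.

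Let $N$ be the first index with $s_N\le(1-\lambda)\varepsilon$, and let $r:=N+J+1$. By Lemma 12, $N\le\lambda^{-1}\ln(1/\varepsilon)+2$. So $r$ satisfies the bound in Theorem 3.

For $t\le N$ we have $s_{t-1}\ge\varepsilon/2$. This gives $\phi_t\ge\varepsilon/4$ and $\sigma_{(t,a)}\ge\varepsilon/(4J)$. By (8), $\pi_\tau\ge\varepsilon/(8J)$ for every type, and so

$$\Lambda_\tau\le(8J/\varepsilon)^k .\tag{9}$$

### 6.3 From the Hypertree to Finite Hypergraphs

*Proof of Theorem 3.* The output at a vertex is determined by the typed edges at vertices within distance $r-1$ of it, together with the windows on those edges. Here distance is measured along typed edges. It suffices to couple this typed ball with the one in the Poisson hypertree, with failure probability at most $\lambda\varepsilon$. The vertex then survives with probability at most $s_N+\lambda\varepsilon\le\varepsilon$. In both cases we explore the ball breadth first.

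**Case (i):** Let $\Lambda:=\sum_\tau\Lambda_\tau$. The codegree condition implies $\Delta\ge1/\delta$, so we may assume $\Delta\ge\Lambda$. Independently, each edge receives type $\tau$ with probability $\Lambda_\tau/\Delta$. Its vertices make this choice in one round, by posting independent uniform numbers and adding them modulo $1$.

Choose $M=M(k,\varepsilon)$ so that the Poisson ball has at most $M$ vertices with probability at least $1-\lambda\varepsilon/2$. Suppose that we process a vertex $u$ when at most $M$ vertices have been discovered.

At most $M\delta\Delta$ edges at $u$ contain another discovered vertex. The probability that an unexamined one among them receives a type is at most $M\delta\Lambda$.

The remaining edges at $u$ are all unexamined, and their number is within $(M+1)\delta\Delta$ of $\Delta$. At most $2k\delta\Delta^2$ pairs of them share a second vertex. The probability that both edges of some such pair receive types is at most $2k\delta\Lambda^2$.

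Finally, the type counts among these remaining edges are multinomial. As $\delta\to0$, they converge in total variation, uniformly over the hypergraph, to independent $\mathrm{Poisson}(\Lambda_\tau)$ variables.

So for sufficiently small $\delta$, each of the at most $M$ steps can be coupled with failure probability at most $\lambda\varepsilon/(2M)$.

**Case (ii):** Let $p_\tau:=(\Lambda_\tau/\Delta)^{1/k}$. For a large enough absolute constant $C$, we have $\Delta\ge(16NJ^2/\varepsilon)^k$. Then (9) gives $\sum_\tau p_\tau\le1/2$.

Each vertex draws independent numbers $n_\tau\sim\mathrm{Poisson}(p_\tau\Delta)$. If $\sum_\tau n_\tau\le\Delta$, it chooses uniformly random disjoint sets of its edges, of sizes $n_\tau$, and marks each set with its type. Otherwise it marks nothing. An edge receives type $\tau$ if all of its vertices mark it with $\tau$. This takes one round.

Let $\xi:=\Pr[\sum_\tau n_\tau\ge\Delta]$. A Chernoff bound gives $\xi\le\exp(-\Delta/6)$. We use the identity

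$$j\Pr[n_\tau=j]=p_\tau\Delta\Pr[n_\tau=j-1].$$

It shows that a vertex marks a given edge with $\tau$ with probability $p_\tau(1-\xi)$. It also shows that, given this event, the counts of its other marks have the original Poisson law conditioned on their sum being less than $\Delta$.

Hence at every explored vertex, including the root, the counts of marks on child edges are within total variation distance $\xi$ of independent $\mathrm{Poisson}(p_\tau\Delta)$ variables. By the girth assumption, each child edge marked $\tau$ receives that type independently with probability $(p_\tau(1-\xi))^{k-1}$. Thinning turns the Poisson means into $\Lambda_\tau(1-\xi)^{k-1}$.

Since $\sum_\tau\Lambda_\tau\le\Delta/2$, one step of the coupling fails with probability at most $\xi+k\Delta\xi/2\le k\Delta\xi$. There are at most $(k\Delta)^r$ steps, so the total failure probability is at most

$$(k\Delta)^{r+1}\exp(-\Delta/6).$$

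As $r=O(k\log(1/\varepsilon))$ and $\Delta\ge(k/\varepsilon)^{Ck}$, this is at most $\lambda\varepsilon$ when $C$ is large enough. ∎
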